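# What the Higher Order Correlations below the Heisenberg Time Determine

Claude

*Autonomous unpublished manuscript*

**Abstract.** Periodic orbit expansions describe spectral correlations at times shorter than the Heisenberg time $T_H$. We prove two theorems which carry such information to all times. The first concerns a stationary nonnegative random density of unit mean, with finite moments, which is not assumed to be discrete. Suppose that below a time $T$ its form factor is $|\tau|$ and its correlations of every order obey Wick's rule exactly. Then $T\le T_H$, and if $T=T_H$ the density is a sum of delta functions with integer weights. No smaller $T$ has this consequence. The second concerns a stationary discrete spectrum, with finite moments, depending homogeneously on arbitrarily many parameters. If its parametric correlations of order at most four agree with random matrix theory below some time $T>T_H/2$, then its level statistics are those of the GOE, GUE or GSE at every order and every time. We do not verify these hypotheses for any particular dynamical system.

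## I. INTRODUCTION

The levels of a quantum system with a chaotic classical limit are expected to fluctuate like the eigenvalues of a large random matrix [1]. The main tool for explaining this is the trace formula, which expresses spectral correlations at time $\tau$ through periodic orbits of period $\tau$. By pairing each orbit with itself, Berry [2] obtained the ramp $K_2(\tau)=g|\tau|$ of the two-level form factor.

Shukla [3] applied this pairing to products of $k$ traces and found that the higher form factors follow Wick's rule. That paper asks up to what order random matrix theory (RMT) can be trusted. It also suggests that the known agreement of second order parametric correlations with RMT and with the Calogero-Sutherland model [4] should extend to higher orders. Later semiclassical work has included the off-diagonal orbit pairs, for the form factor [5], for its parametric version [6], and for $k$-level correlations [7].

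These expansions concern times below the Heisenberg time $T_H$. To go further, one supplies the discreteness of the spectrum as a separate input and resums the orbit series formally [2,8]. There is also a rigorous obstruction. Lagarias and Rodgers, and independently Tao [9], constructed a spectrum with half-integer spacings whose correlations of every order agree with the GUE below $T_H$. Short time correlations of a single spectrum therefore cannot imply RMT.

We ask what they do imply, and what must be added to obtain the rest.

The first answer is that discreteness need not be supplied. We take the ramp and Wick's rule as exact hypotheses on a stationary *nonnegative* random measure with finite moments. Positivity alone bounds the time up to which they can hold, and for $g=1$ this bound is $T_H$. If they hold up to the bound, the measure consists of point masses with quantized weights. In particular the form factor has a plateau in the mean. This is Theorem 1.

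The second answer is that parametric correlations remove the obstruction of [9], and that fourth order suffices. For a discrete spectrum with finite moments which depends homogeneously on arbitrarily many parameters, agreement with RMT up to order four and slightly beyond $T_H/2$ determines the whole level statistics. This is Theorem 2, and it holds in all three symmetry classes.

That unitary ensembles obey Wick's rule below $T_H$ is well known [10]; Theorem 1 shows that they are extremal in this respect. The nearest result known to us in which positivity forces integer masses concerns the Dean-Kawasaki equation [11], and it assumes a dynamical law for all test functions. The closest predecessor of Theorem 2 is the theorem of Bourgade and Huang [12] that the full hierarchy of loop equations characterizes the sine processes. We use it as our last step. Our task is to derive that hierarchy, which involves all orders and all times, from four orders and short times.

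Several tools are borrowed. Secular coefficients were studied through Gaussian traces in [13]. Weighting a density by the square of a truncated series is the resonance method of number theory [14]. Exchangeable pairs were applied to traces in [15], the approach to level statistics through Brownian motion goes back to [16], and our reconstruction of a spectrum from half the Heisenberg time is a form of the Riemann-Siegel lookalike [8].

Section II gives the definitions, the results we quote and our theorems. Section III proves Theorem 1 and Section IV proves Theorem 2. Section V lists what remains open. A growth estimate is proved in the Appendix.

## II. PRELIMINARIES

### A. Densities and their correlations

We write $e(x)=e^{2\pi ix}$, $\langle x\rangle=1+|x|$ and $\hat f(\tau)=\int f(x)e(-\tau x)\,dx$. Here $x$ is the unfolded energy and $\tau$ is the time. The *band* of $f$ is the support of $\hat f$.

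A *density* is a nonnegative random Radon measure $\mu$ on $\mathbb R$ with a translation invariant law and with $E\,\mu([0,1])^k<\infty$ for all $k$. Its mean is $\rho=E\,\mu([0,1])$, and $\mu(f)=\int f\,d\mu$. It is *discrete* if almost surely $\mu=\sum_j\delta_{x_j}$, repetitions being allowed. For $\rho=1$ the Heisenberg time is $1$.

The *correlations of order $k$ below time $T$* of $\mu_1,\dots,\mu_k$ are the numbers $E\int f\,d\mu_1\cdots d\mu_k$, where $f$ is a Schwartz function on $\mathbb R^k$ with band in

$$|\tau_1|+\dots+|\tau_k|<2T. \tag{2.1}$$

For a single density only the plane $\sum\tau_i=0$ contributes. On it, (2.1) says that the positive times add up to less than $T$.

We say that $\mu$ obeys *Wick's rule* $W(g,T)$ if its correlations of all orders below time $T$ are those of the Gaussian random distribution with mean $\rho$ and covariance

$$g\int|\tau|\,\hat f_1(\tau)\hat f_2(-\tau)\,d\tau .$$

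Thus the odd form factors vanish and the even ones are sums over pairings of the ramp, as in [3].

### B. Stieltjes transforms

Suppose that $\rho=1$ and that the form factor of $\mu$ is at most $C|\tau|$ near zero. Let $\mathcal N$ be the primitive of $\mu-1$ with $\mathcal N(0)=0$. Then $E\,\mathcal N(x)^2\le C\log(2+|x|)$. The Borel-Cantelli lemma, and Cauchy-Schwarz against the trivial bound $\|\mathcal N(x)\|_p\le C_p\langle x\rangle$, give

$$\mathcal N(x)=O(\langle x\rangle^{0.55})\ \text{ a.s.},\qquad \|\mathcal N(x)\|_p\le C_p\langle x\rangle^{1-1/(2p)}\quad(p\ge2). \tag{2.2}$$

For $\pm\operatorname{Im}z>0$ put

$$G(z)=\mathrm{p.v.}\!\int\frac{d\mu(x)}{z-x}=\mp i\pi-\int\frac{\mathcal N(x)\,dx}{(z-x)^2}.$$

By (2.2), $G(z)$ has all moments, and it tends to $\mp i\pi$ in every $L^p$ as $\operatorname{Im}z\to\pm\infty$. At height $y>0$, the function $m=G+i\pi$ is obtained from $\mu-1$ by the Fourier multiplier $-2\pi i\,1_{\tau>0}\,e^{-2\pi\tau y}$. Cutting this multiplier off smoothly to $\tau\ge1/R$ changes $m(z)$ by $o(1)$ in every $L^p$ as $R\to\infty$.

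Now let $\mu$ be discrete, and let $v$ be holomorphic and rapidly decreasing in a strip about $\mathbb R$. We denote by $X_v$ the derivative along the motion $\dot x_j=v(x_j)$ of the levels, extended linearly to complex $v$. Thus $X_v\mu(f)=\mu(vf')$. For $\beta>0$ put

$$d_v=\mu(v')+\frac\beta2\,\mathrm{p.v.}\!\sum_{i\ne j}\frac{v(x_i)-v(x_j)}{x_i-x_j}
=\Big(1-\frac\beta2\Big)\mu(v')+\frac{\beta}{4\pi i}\oint vG^2\,dz . \tag{2.3}$$

The contour bounds a thin strip about $\mathbb R$. At coinciding levels the quotient means $v'$.

### C. Random matrix results

For $\beta=1,2,4$, let $\mathrm{Sine}_\beta$ be the bulk limit, with unit mean, of the orthogonal, unitary or symplectic ensembles. Its form factor is $O(|\tau|)$ at zero. The process $\mathrm{Sine}_2$ obeys $W(1,1)$ [10].

*Dyson's model* $(\nu_t)_{t\in\mathbb R}$ is the stationary reversible Markov process with marginal $\mathrm{Sine}_\beta$ and

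$$dx_j=\sqrt2\,dB_j+\beta\,\mathrm{p.v.}\!\sum_{i\ne j}\frac{dt}{x_j-x_i};$$

see [16,17]. It gives the RMT parametric correlations. If $H$ is changed to $H+\sum_\alpha s_\alpha V_\alpha$ with independent Gaussian matrices $V_\alpha$, then in suitable units a displacement $s$ acts as Dyson's model run for time $|s|^2$, and orthogonal displacements act independently.

For real Schwartz functions $f,h$ of compact band, put $\delta_tf=\nu_t(f)-\nu_0(f)$ and

$$D_t=\frac{\delta_tf}{|t|}-d_{f'}(\nu_0),\qquad Q_t=\frac{\delta_tf\,\delta_th}{|t|}-2\nu_0(f'h'). \tag{2.4}$$

By Itô's formula, $\delta_tf-\int_0^td_{f'}(\nu_u)\,du$ is a continuous martingale. Its covariation with the martingale of $h$ is $2\int_0^t\nu_u(f'h')\,du$. Hence $\|\delta_tf\|_4=O(\sqrt t)$, and both $E[D_t|\nu_0]$ and $E[Q_t|\nu_0]$ tend to zero in $L^2$. Given $\nu_0$, the past and the future are independent and have the same law. Therefore, as $t\downarrow0$,

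$$E\,D_{-t}D_t\to0,\qquad E\,Q_{-t}Q_t\to0,\qquad E(\delta_th)^2=O(t),\qquad E(\delta_tf\,\delta_th)^2=O(t^2). \tag{2.5}$$

We also need the following theorem, which we have rescaled to unit density.

**Theorem (Bourgade and Huang [12]).** *Let $\beta>0$ be rational. Let $-G$ be a random Nevanlinna function generated by a configuration of particles, with $G(\bar z)=\overline{G(z)}$ and with all moments finite at nonreal points. Suppose that for all $n\ge0$ and all nonreal $z,z_1,\dots,z_n$,*

$$E\Big[\Big(\frac\beta2\big(G(z)^2+\pi^2\big)-\Big(1-\frac\beta2\Big)G'(z)\Big)\prod_{i}G(z_i)+\sum_i\partial_{z_i}\frac{G(z)-G(z_i)}{z-z_i}\prod_{l\ne i}G(z_l)\Big]=0. \tag{2.6}$$

*Then the particles form the process $\mathrm{Sine}_\beta$.*

### D. Statement of the results

**Theorem 1.** *Let a density $\mu$ of mean $\rho$ obey $W(g,T)$ with $g,T>0$. Then $T\le\rho/\sqrt g$. If equality holds, then $\mu/\sqrt g$ is discrete.*

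Take $\rho=g=1$. The bound is attained by $\mathrm{Sine}_2$. For each $T<1$, the sum of $(1-T)\,dx$ and $\mathrm{Sine}_2$ dilated to mean $T$ obeys $W(1,T)$ and is not discrete. So both assertions are sharp.

The plateau follows for $T=1$. With $K_2$ regarded as a measure,

$$\frac1L+\frac1L\int\Big(1-\frac{|\tau|}L\Big)_+K_2(d\tau)=E\int_{[0,1)}\int\Big(\frac{\sin\pi L(x-y)}{\pi L(x-y)}\Big)^2d\mu(y)\,d\mu(x).$$

As $L\to\infty$ the right side tends to $E\sum_{x\in[0,1)}\mu(\{x\})^2$. This is at least $1$ by Theorem 1. It is at most $4/3$, as one sees by taking $L=1$, following Montgomery [18].

For the second theorem, let $e_1,e_2,\dots$ be the coordinate directions in parameter space. Let $s$ range over $0$ and the points $\pm\sqrt t\,e_\alpha$ with $t\in\{1,\frac12,\frac13,\dots\}$. Densities $\mu_s$ on one probability space form a *homogeneous family* if $(\mu_s,\mu_0)$ has the same law as $(\mu_0,\mu_{-s})$ for each $s$. This holds whenever the parameters are averaged over a torus.

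**Theorem 2.** *Let $\beta\in\{1,2,4\}$ and $T>1/2$. Let $(\mu_s)$ be a homogeneous family with $\mu_0$ discrete. Suppose that for all $t$, all $\alpha\ne\alpha'$ and all choices of signs, the mixed correlations of order at most four below time $T$ of*

$$\mu_{\pm\sqrt t\,e_\alpha},\qquad \mu_0,\qquad \mu_{\pm\sqrt t\,e_{\alpha'}}$$

*equal those of $\nu_{-t},\nu_0,\nu_t$. Then $\mu_0$ is the process $\mathrm{Sine}_\beta$.*

**Corollary 3.** *(a) For $\beta=2$, the assumption in Theorem 2 that $\mu_0$ is discrete may be replaced by $W(1,1)$.*

*(b) Let $U_N(\sigma)$ be $N\times N$ unitary matrices, measurable in a point $\sigma$ of a flat torus whose dimension tends to infinity with $N$. Let $\mu^N_s$ be the unfolded spectrum of $e^{i\phi}U_N(\sigma+s)$, with $\phi$ and $\sigma$ independent and uniform. Suppose that $\sup_NE\,\mu_0^N([0,1])^k<\infty$ for each $k$, and that the correlations named in Theorem 2 converge to those of Dyson's model. Then $\mu^N_0$ converges to $\mathrm{Sine}_\beta$ in law, and its correlation measures of every order converge.*

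## III. HIGHER ORDER CORRELATIONS AND DISCRETENESS

### A. A finite model

We first explain the mechanism on the circle. Let $\mu\ge0$ have total mass $N$. Suppose that its Fourier coefficients $t_n$ have the moments of independent complex Gaussians with $E|t_n|^2=n$, up to total time $M$. Let $\chi(z)=\sum_{n\le M}a_nz^n$ be the Taylor polynomial of $\exp(-\sum\bar t_nz^n/n)$. Wick's rule gives $E|a_n|^2=1$ and $E\,a_n\bar a_{n'}t_{n-n'}=-1$ for $n\neq n'$. Hence

$$E\int|\chi|^2\,d\mu=(M+1)(N-M).$$

So $M\le N$, and for $M=N$ the measure lives on the zeros of $\chi$.

On the line the series for the secular function diverges at $\tau=0$. Cutting it off leaves an error of order one, and we shall overcome this error by using the fluctuations of the secular function itself.

### B. The bound on $T$

Replace $\mu$ by the image of $g^{-1/2}\mu$ under $x\mapsto Tx$. Then $g=T=1$. We must show that $\rho\ge1$, and that $\mu$ is discrete if $\rho=1$.

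Fix a smooth nondecreasing function $c$ which is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For $\frac12\le r\le R$ define

$$\hat h_{r,R}(\tau)=-\frac{c(R\tau)-c(r\tau)}{\tau},\qquad \ell_{r,R}=h_{r,R}*\mu,\qquad \ell_R=\ell_{1/2,R}. \tag{3.1}$$

The band of $\ell_{r,R}$ lies in $[1/R,2/r]$. For $R\ge4$ put

$$\hat k_R(s)=c(4s+4)\,c\big(2R(1-s)\big),\qquad \psi_R=k_R*\sum_{n\le R}\frac{\ell_R^{\,n}}{n!}.$$

Thus $\hat k_R$ is supported in $(-1,1)$, equals $1$ on $[-\frac12,1-\frac1R]$, and is nonincreasing on $[0,1]$. Let $\phi(x)=e^{-\pi x^2}$.

**Lemma 4.** *There is a number $J\in[1,R]$ such that*

$$0\le E\int\phi\,|\psi_R|^2\,d\mu\le\Big(\rho-1+\frac3R\Big)J .$$

*Proof.* The integral is a polynomial in $\mu$ with Schwartz kernels. The times in $\psi_R$ are positive, with sum $s<1$. Those in $\bar\psi_R$ are negative, with sum $-s'>-1$. By stationarity the remaining factor carries the time $s'-s$. Since $s+s'+|s-s'|<2$, Wick's rule applies.

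Write $c_R(\tau)=c(R\tau)$ and $\hat k=\hat k_R$, and introduce the measure

$$a=\sum_{n\ge0}\frac1{n!}\Big(\frac{c_R(\tau)^2\,d\tau}{\tau}\Big)^{*n}.$$

A factor $\ell_R$ can be paired only with $\bar\ell_R$ or with the last factor $\mu-\rho$. Summing the pairings, we find that the expectation equals $\rho J-2I$, where

$$J=\int\hat k(s)^2\,a(ds),\qquad I=\iint\hat k(s)\,\hat k(s+\tau)\,c_R(\tau)\,d\tau\,a(ds).$$

Here $1\le J\le\exp\int_{1/R}^1d\tau/\tau=R$. We bound $I$ below in two ways. Integration in $\tau$ gives

$$I\ge\int\Big(1-s-\frac3R\Big)\hat k(s)^2\,a(ds).$$

On the other hand $s\,a(ds)=a*(c_R^2\,d\tau)$. Since $\hat k(s)\ge\hat k(s+\tau)$ and $c_R\le1$,

$$I\ge\iint\hat k(s+\tau)^2c_R(\tau)^2\,d\tau\,a(ds)=\int s\,\hat k(s)^2\,a(ds).$$

The sum of the two bounds is $2I\ge(1-3/R)J$. ∎

Letting $R\to\infty$ gives $\rho\ge1$. From now on $\rho=1$, so that

$$E\int\phi\,|\psi_R|^2\,d\mu\le3. \tag{3.2}$$

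### C. The secular function

We need three facts about $\ell_R$.

*Growth.* The Appendix shows that $\psi_R=k_R*e^{\ell_R}$ almost surely. It also gives an integer $p$ for which the random variables

$$M_R=\sup_x\,\langle x\rangle^{-p}\big|e^{\ell_R(x)-\ell_R(0)}\big| \tag{3.3}$$

are tight in $R$.

*Convergence.* We have $E|\ell_{R,2R}'(x)|^2\le CR^{-2}$. So along powers of two, $\ell_R'$ converges almost surely in $L^2(\langle x\rangle^{-2}dx)$. The bands lie in $[0,4]$, so $\ell_R-\ell_R(0)$ converges locally uniformly to an entire function $\ell$, whose derivatives grow polynomially on $\mathbb R$. Put

$$Z=e^{\ell},\qquad m=\ell'+m_1,\qquad \hat m_1(\tau)=-2\pi i\,c(\tau/2)\,\hat\mu(\tau).$$

The distribution $m$ has band in $[0,\infty)$. The part of $\mu-1$ removed by the cutoff at $1/R$ tends to zero, and therefore

$$m-\bar m=-2\pi i(\mu-1). \tag{3.4}$$

*Fluctuations.* Let $R_j=2^{j!}$ and $\xi_j=\operatorname{Re}\ell_{R_j}(0)/\sqrt{\frac12\log R_j}$. Up to an error tending to zero in $L^2$, we may replace $\ell_{R_j}$ here by $\ell_{2R_{j-1},R_j}$. These pieces have nonoverlapping bands which shrink to zero, so Wick's rule eventually applies to each fixed moment. Hence $(\xi_i,\xi_j)$ tends to a pair of independent standard normals as $j>i\to\infty$. The same argument, applied to the increment of $\ell_{\log b,\,b^2}$, gives

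$$\operatorname{Re}\ell(b)\big/\sqrt{\log b}\ \Longrightarrow\ N(0,1)\qquad(b\to\infty). \tag{3.5}$$

Note also that $\mu([0,L])/L\to1$ in probability. So the support of $\mu$ is almost surely infinite.

**Lemma 5.** *Almost surely there is a unique function $\chi$ of polynomial growth such that its band lies in $[0,1]$, $\hat\chi=\hat Z$ on $(-\infty,1)$, and $\chi=0$ on the support of $\mu$. It is not identically zero.*

*Proof.* Let $p_0=P(N(0,1)>1)$. The variables $1_{\xi_j>1}-p_0$ are bounded and asymptotically orthogonal, so they tend to zero weakly in $L^2$. Let $\mathcal E$ be any event of positive probability. By (3.2) and (3.3) there is a $\lambda$ such that, for large $j$, the three inequalities

$$\xi_j>1,\qquad M_{R_j}\le\lambda,\qquad\int\phi\,|\psi_{R_j}|^2\,d\mu\le\lambda$$

hold on a part of $\mathcal E$ of probability at least $p_0P(\mathcal E)/2$. They therefore hold for infinitely many $j$ on a part of $\mathcal E$ of positive probability. Since $\mathcal E$ is arbitrary, almost surely they hold for some $\lambda$ along a subsequence. We let $R$ run through it.

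Put $Z_R=e^{\ell_R-\ell_R(0)}$ and $\chi_R=k_R*Z_R=e^{-\ell_R(0)}\psi_R$. Then $Z_R\to Z$ pointwise and $|Z_R|\le\lambda\langle x\rangle^p$. Since $\operatorname{Re}\ell_R(0)\to+\infty$,

$$\int\phi\,|\chi_R|^2\,d\mu\to0. \tag{3.6}$$

Let $\mathsf D=(2\pi i)^{-1}\partial_x-1$ and $q=p+2$. The functions $(s-1)^q\hat k_R(s)$ are bounded in $C^q$ and converge uniformly. So the kernels $\mathsf D^qk_R$ converge pointwise and are bounded by $C\langle x\rangle^{-q}$. Hence $\mathsf D^q\chi_R$ converges locally uniformly, with a uniform polynomial bound. Integrating $q$ times, we get

$$\chi_R=\tilde\chi_R+e(x)P_R(x),$$

where $\tilde\chi_R$ converges in the same sense and $P_R$ is a polynomial of degree less than $q$. As the support of $\mu$ is infinite, (3.6) forces $P_R$ to converge. The limit $\chi$ of $\chi_R$ has the three stated properties. Two such functions differ by $e(x)$ times a polynomial vanishing on an infinite set, which proves uniqueness.

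If $\chi\equiv0$, the band of $Z$ lies in $[1,\infty)$, and so $Z(iy)$ decays exponentially as $y\to+\infty$. But $E|\ell'(iy)|^2\to0$, so $\ell(iy)/y\to0$ in probability. Hence $\chi\equiv0$ has probability zero. ∎

### D. Integer weights

Since $\chi\mu=0$, eq. (3.4) gives $m\chi=(\bar m+2\pi i)\chi$. Thus $\chi'-m\chi$ has band in $(-\infty,1]$. Since $Z'=\ell'Z$, we also have

$$\chi'-m\chi=(\chi-Z)'-m(\chi-Z)-m_1Z,$$

and the right side has band in $[1,\infty)$. Consequently

$$\chi'-m\chi=e(x)P(x) \tag{3.7}$$

for a random polynomial $P$.

We show that $P=0$. Translation of $\mu$ by $b$ replaces $Z$ by $Z(b+\cdot)/Z(b)$. By the uniqueness in Lemma 5 it replaces $\chi$ by $\chi(b+\cdot)/Z(b)$. So the law on $[-\infty,\infty)$ of

$$Y_b=\log|P(b)|-\operatorname{Re}\ell(b)$$

does not depend on $b$. If $P\ne0$ has degree $d$, then $\log|P(b)|=d\log b+O(1)$. Whether $d=0$ or $d\ge1$, eq. (3.5) shows that the probability of $|Y_b|\le\lambda$ tends to zero for every $\lambda$. Hence $Y_b=-\infty$ almost surely for each $b$, which means $P=0$.

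The support of $\mu$ consists of real zeros of the nonzero entire function $\chi$, so its points are isolated. Let $x_0$ be one of them, with mass $w$. Extend $m$ holomorphically to the upper half plane. By (3.4) and the reflection principle, $m(z)-w/(z-x_0)$ is holomorphic near $x_0$. By (3.7), $m=\chi'/\chi$. So $w$ is the order of a zero of $\chi$, and it is an integer. Theorem 1 is proved. ∎

## IV. FOURTH ORDER PARAMETRIC CORRELATIONS

We now prove Theorem 2. Write $\mu=\mu_0$. Its mean is $1$ and its form factor near zero is that of $\mathrm{Sine}_\beta$, so Section II B applies. Fix $\epsilon>0$ with $\frac12+4\epsilon<\min(T,1)$. Let $\mathcal V_0$ consist of the derivatives of Schwartz functions with band in $[-\epsilon,\epsilon]$.

We shall establish the identity

$$E\,[X_vF+d_vF]=0 \tag{4.1}$$

first for $v\in\mathcal V_0$ and for observables $F$ which involve only short times. We then remove the restriction on $F$, and finally the restriction on $v$.

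### A. Short time observables

Let $v=f'\in\mathcal V_0$ be real. Let $F=\Phi(\mu(h_1),\dots,\mu(h_n))$, where $\Phi$ is bounded with two bounded derivatives and the $h_i$ are real Schwartz functions with band in $|\tau|\le\frac12+3\epsilon$. For $s=\pm\sqrt t\,e_\alpha$, define $\delta_sf$, $D_s$ and $Q_{s,i}$ as in (2.4), with $\mu_s,\mu_0,h_i$ in place of $\nu_t,\nu_0,h$.

All four expectations in (2.5) are determined by correlations of order at most four below time $T$. For those not involving $d_v$ this follows from $2(\frac12+4\epsilon)<2T$. For $d_v$, use (2.3) and cut off the multiplier of $G$ near zero. This exhibits $d_v$ as an $L^2$ limit of quadratic statistics whose two times have the same sign and have sum at most $\epsilon$ in modulus.

Let $F_s$ be the value of $F$ at $\mu_s$. By homogeneity, $E[\delta_sf\,(F_s+F_0)]$ is odd in $s$. Taylor's formula gives

$$\frac{\delta_sf\,(F_s+F_0)}{2t}=d_vF+X_vF+FD_s+\frac12\sum_i\partial_i\Phi\;Q_{s,i}+O\Big(\frac{|\delta_sf|}t\sum_i(\delta_sh_i)^2\Big).$$

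By Cauchy-Schwarz and (2.5), the remainder has expectation $O(\sqrt t)$.

Average over both signs and over $\alpha\le d$. The left side then has expectation zero. As $d\to\infty$, the mean squares of the averages of $D_s$ and $Q_{s,i}$ tend to the values $E\,D_{-t}D_t$ and $E\,Q_{-t}Q_t$ of Dyson's model. Now let $t\to0$ and use (2.5). This proves (4.1) for these $F$.

It is convenient to collect the short time data into one function. Let $\kappa$ be smooth and even, equal to $1$ for $|\tau|\le\frac12+2\epsilon$ and to $0$ for $|\tau|\ge\frac12+3\epsilon$. In this section we put

$$\ell(x)=\int_0^x(\check\kappa*m)(y)\,dy ,$$

where $m$ is the boundary value of $G+i\pi$ from above. Let $\mathbb H$ be the Hilbert space of functions with band in $[0,1]$ and norm $\|u\|^2=\int|u|^2\langle x\rangle^{-1.2}dx$. Its elements satisfy $|u(x)|+|u'(x)|\le C\|u\|\langle x\rangle^{0.6}$. We have $E\|\ell\|^2<\infty$ and

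$$X_v\ell(x)=-\int v(y)\big(\eta(x-y)-\eta(-y)\big)\,d\mu(y),\qquad\hat\eta=-2\pi i\,\kappa\,1_{\tau>0}, \tag{4.2}$$

where $|\eta(x)|\le C/\langle x\rangle$.

Cut off the times below $1/R$ and project onto finitely many Schwartz functions. This approximates both $\ell$ and $X_v\ell$ in mean square by statistics of the type just treated. Hence:

**Lemma 6.** *Eq. (4.1) holds for $v\in\mathcal V_0$ and $F=\Phi(\ell)$, whenever $\Phi$ is a bounded $C^1$ function on $\mathbb H$ with bounded derivative.*

### B. Reconstruction from half the Heisenberg time

Call a configuration *good* if $\mathcal N(x)=O(\langle x\rangle^{0.55})$. Almost every configuration is good, and the motion generated by a real Schwartz function preserves this property. The formulas of this subsection hold for every good configuration.

The residues of $G$ are integers, so $G=\xi'/\xi$ for a real entire function $\xi$. Put $\zeta(z)=e^{i\pi z}\xi(z)$ and $F^{\#}(z)=e(z)\overline{F(\bar z)}$. Then

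$$\zeta'/\zeta=m,\qquad \zeta^{\#}=\zeta,\qquad \log\zeta(z)=O(\langle z\rangle^{0.6})\quad(\operatorname{Im}z\ge1). \tag{4.3}$$

Since $|\xi(x+iy)|$ increases with $|y|$, the upper bound on $|\zeta|$ persists down to the real axis.

For functions of growth $\exp(C\langle x\rangle^{0.6})$ we define the band by testing against *filters*. A filter is a function $k$ for which $\hat k$ is real, compactly supported and of Gevrey class $5/4$; it satisfies $k(x)=O(\exp(-c|x|^{0.8}))$. We use two standard Paley-Wiener facts for such functions [19].

- If $|F(z)|\le\exp(-2\pi a\operatorname{Im}z+C\langle z\rangle^{0.6})$ in the upper half plane, where $F$ is holomorphic, then the band of $F$ lies in $[a,\infty)$.
- If $F\ne0$ is entire of exponential type, then the top of its band is $\limsup_{y\to\infty}\log|F(-iy)|/(2\pi y)$.

In particular the band of $\zeta$ lies in $[0,1]$ and is symmetric about $\frac12$.

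By the definition of $\ell$ there is a constant $\gamma\neq0$ such that $\zeta=\gamma\,e^{\ell+r}$ in the upper half plane. Here $r(\cdot+iy)$ is obtained from $\mu$ by the multiplier $-\tau^{-1}(1-\kappa)e^{-2\pi\tau y}1_{\tau>0}$. For $y\ge y_0>0$,

$$|r(x+iy)|\le C_{y_0}(1+y)^2e^{-2\pi(1/2+2\epsilon)y}\int\langle x-x'\rangle^{-2}\,d\mu(x'). \tag{4.4}$$

So $\zeta-\gamma e^\ell$ has band in $[\frac12+2\epsilon,\infty)$. This means that

$$k*\zeta=\gamma\;k*e^\ell\qquad\text{for filters with band below }\tfrac12+2\epsilon. \tag{4.5}$$

Choose a filter $k$ with band below $\frac12+\epsilon$ such that $\hat k(\tau)+\hat k(1-\tau)=1$ near $[0,1]$. Choose a filter $j$ such that $\hat j$ is symmetric about $\frac12$, positive on $(\frac12-\epsilon,\frac12+\epsilon)$ and zero elsewhere. Put

$$A=k*e^\ell,\qquad B=(j*e^\ell)(0).$$

From (4.3) and (4.5) we get $\zeta=\gamma A+\bar\gamma A^\#$. We also get $j*\zeta=(j*\zeta)^\#$, so that $\gamma B$ is real. Therefore, if $B\neq0$,

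$$\frac{\zeta(z)}\gamma=A(z)+\frac{B}{\bar B}\,A^\#(z). \tag{4.6}$$

The quantities $A(z)$, $A'(z)$ and $B$ are $C^1$ functions of $\ell\in\mathbb H$. They and their derivatives are bounded on bounded sets. So (4.6) recovers the spectrum smoothly from its short time data, provided $B\ne0$. This proviso fails for an equally spaced spectrum, and it must be checked.

### C. The band of $\zeta$ has no central gap

**Lemma 7.** *Almost surely $\frac12$ lies in the band of $\zeta$, and $B\ne0$.*

*Proof.* We first show that the motions in $\mathcal V_0$ preserve gaps in the band, to first order. Let $k_0$ be a filter with band in $(0,\frac12)$, let $a\in\mathbb R$, and put $\Lambda=(k_0*e^\ell)(a)$. Apply Lemma 6 to

$$F=H(\ell)\,\Lambda\,\theta(|\Lambda|^2/\delta^2),$$

where $\theta$ is a smooth cutoff equal to $1$ near zero, and $H$ is as in Lemma 6 and has bounded support. As $\delta\to0$, dominated convergence gives

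$$E\big[H(\ell)\,1_{\Lambda=0}\,X_v\Lambda\big]=0. \tag{4.7}$$

Now $X_v\Lambda=\big(k_0*(e^\ell X_v\ell)\big)(a)$. On $\{\Lambda=0\}$ the constant term of (4.2) contributes nothing. Neither does any part of $\eta$ with band in $[\frac12,\infty)$. What remains involves only statistics of $\mu$ with band in $|\tau|\le\frac12+2\epsilon$, and these are functions of $\ell$. So (4.7) implies that $X_v\Lambda=0$ almost surely on $\{\Lambda=0\}$.

Normalize $\zeta$ along the motion so that

$$X_v\zeta(z)=-\zeta(z)\int\frac{v(x)\,d\mu(x)}{z-x}.$$

Use (4.5) for countably many $k_0$ and $a$. For each $v\in\mathcal V_0$ we conclude that, almost surely, every open subinterval of $(0,\frac12)$ which avoids the band of $\zeta$ also avoids the band of $X_v\zeta$.

Suppose now that $\frac12$ is not in the band of $\zeta$. Then $\zeta=P+P^\#$, where $P\ne0$ and the band of $P$ has its top at some $\alpha\in[0,\frac12)$. From a fixed countable family choose $v\ne0$ with $\hat v\ge0$ supported in $(0,\epsilon)$, such that the top $b$ of its band satisfies $\alpha+b<\frac12$. The function

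$$w(z)=v(z)\,m(z)-\int\frac{v(x)\,d\mu(x)}{z-x},\qquad m=\zeta'/\zeta,$$

is entire with band in $[0,b]$, and $X_v\zeta=w\zeta-v\zeta'$.

The contribution of $P^\#$ to this expression has band above $\frac12$. The contribution of $P$ is $Y=wP-vP'$, with band in $[0,\alpha+b]$. By the first part of the proof, the band of $Y$ actually lies in $[0,\alpha]$. On the negative imaginary axis $z=-iy$ we have

$$Y=-v\,\zeta\,(P/\zeta)'+O(|P|),\qquad |v|=e^{2\pi by+o(y)},\qquad|\zeta|=e^{2\pi y+o(y)},$$

while $|P|+|Y|\le e^{2\pi\alpha y+o(y)}$. Hence

$$|(P/\zeta)'|\le e^{2\pi(\alpha-b-1)y+o(y)}.$$

Also $P/\zeta\to0$. Integrating from infinity gives $|P(-iy)|\le e^{2\pi(\alpha-b)y+o(y)}$. This contradicts the definition of $\alpha$.

So $\frac12$ lies in the band of $\zeta$, and $j*\zeta$ is a nonzero entire function. By stationarity and Fubini's theorem, it almost surely does not vanish at $0$. ∎

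### D. All observables

Let $F$ be a polynomial in finitely many values $G(z_i)$ at nonreal points. Let $\Theta:\mathbb H\to[0,1]$ be a product of smooth cutoffs in $\|\ell\|^2$ and $|B|^2$, supported where $\|\ell\|\le M$ and $|B|\ge1/M$.

On this support $\mu([x,x+1])\le C_M\langle x\rangle^{0.6}$. Indeed $\operatorname{Im}\ell'=-\pi(\check\kappa*\mu-1)$, and we may convolve this with a nonnegative function of small band and use $\mu\ge0$. By (4.4), $\zeta(z)/\gamma$ is then bounded away from zero at each fixed $z$ in the upper half plane. Taking the logarithmic derivative of (4.6), we see that $\Theta(\ell)F$ agrees on all good configurations with a function allowed in Lemma 6.

The same is true of $\Theta(\ell^a)F$, where $\ell^a=\ell(a+\cdot)-\ell(a)$. To see this, apply (4.6) to the translated configuration, and note that $\ell^a$ is a bounded linear function of $\ell$. Hence, for $v\in\mathcal V_0$,

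$$E\big[\Theta(\ell^a)(X_vF+d_vF)\big]=-E\big[F\,X_v\Theta(\ell^a)\big].$$

By (4.2), $\|X_v\ell^a\|\to0$ in $L^2$ as $a\to\infty$. So the right side tends to zero. Since $\ell^a$ has the same law as $\ell$, it follows that

$$\big|E[X_vF+d_vF]\big|\le\|X_vF+d_vF\|_2\,\|1-\Theta(\ell)\|_2 .$$

By Lemma 7 the last factor can be made arbitrarily small. So (4.1) holds for all $v\in\mathcal V_0$ and all such polynomials $F$.

### E. All times

Let $\mathcal V$ be the space of $v$ with $\hat v\in C_c^\infty$ for which (4.1) holds for every polynomial $F$ in values of $G$. It is closed under convergence of $\hat v$ in $C_c^\infty$.

Let $v,w\in\mathcal V$. By Fubini's theorem, (4.1) for $v$ extends to polynomials which also contain contour integrals of $G$ and $G^2$ against rapidly decreasing weights. In particular it applies to $(X_w+d_w)F$, because $X_wG(z)=\mu\big(w/(z-\cdot)^2\big)$ and $d_w$ are such integrals. Termwise differentiation of (2.3) gives the Witt relation

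$$[X_v+d_v,\;X_w+d_w]=X_u+d_u,\qquad u=vw'-wv'.$$

Hence $u\in\mathcal V$.

Call a time $\tau$ *reached* if $\mathcal V$ contains all functions with band in some neighbourhood of $\tau$. Every $\tau$ with $0<|\tau|<\epsilon$ is reached. If $\hat w$ tends to the point mass at $\sigma$, then $\hat u(\cdot+\sigma)$ tends in $C_c^\infty$ to $2\pi i(\sigma-\cdot)\,\hat v$. So the sum of two distinct reached times is reached. It follows that every time is reached. By approximation, (4.1) holds for every $v$ which is holomorphic and rapidly decreasing in a strip.

Finally take $v(x)=e^{-x^2/R^2}/(z-x)$. In (2.3) replace $G^2$ by $G^2+\pi^2$, which does not change the integral, and move the contour to the lines of height $\pm R$. There $G^2+\pi^2\to0$ in every $L^p$, while $\int|v|$ stays bounded. The pole at $z$ gives

$$d_v\to\frac\beta2\big(G(z)^2+\pi^2\big)-\Big(1-\frac\beta2\Big)G'(z),\qquad X_vG(z_i)\to\partial_{z_i}\frac{G(z)-G(z_i)}{z-z_i}$$

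as $R\to\infty$, in every $L^p$. With $F=\prod_iG(z_i)$, eq. (4.1) becomes (2.6). The theorem of Bourgade and Huang completes the proof of Theorem 2. ∎

*Proof of Corollary 3.* Part (a) follows from Theorems 1 and 2, since the hypothesis of Theorem 2 gives $\rho=1$.

For part (b), the moment bounds make the countable families $(\mu^N_s)$ tight, and they allow all correlations to pass to the limit. Every subsequential limit is a homogeneous family of discrete densities which satisfies the hypothesis of Theorem 2. So every subsequential limit of $\mu_0^N$ is $\mathrm{Sine}_\beta$. ∎

## V. CONCLUSION

Two features of random matrix spectra which appear to belong to long times are already fixed by correlations at short times. For a nonnegative density of unit mean, the ramp $|\tau|$ and Wick's rule up to the Heisenberg time force discrete levels. For discrete levels in a homogeneous family with arbitrarily many parameters, the fourth order parametric correlations slightly beyond half the Heisenberg time force the full random matrix statistics. In that setting, agreement with RMT cannot persist through fourth order and then break down at a higher order of the level statistics.

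Both theorems need exact agreement in the stated range, or agreement in the limit $N\to\infty$. Agreement only to leading order in small $\tau$, which is what the diagonal approximation of [3] provides, is not covered. Establishing the hypotheses for a given chaotic system remains a separate problem. Corollary 3(b) shows that, apart from moment bounds, it is a problem about at most four traces and about times only slightly above $T_H/2$.

We have not decided whether $T_H/2$ is the best possible time in Theorem 2, or whether finitely many parameters suffice. It would also be useful to extend Theorem 1 to the orthogonal and symplectic classes, where the short time correlations are not exactly Gaussian.

## APPENDIX: GROWTH OF THE TRUNCATED SECULAR FUNCTION

We assume $W(1,1)$ and $\rho=1$, and prove the statements made at (3.3). If $n$ is even and $f$ has band in $[-1/n,1/n]$, Wick's rule gives

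$$\Big\|\mu(f)-\int f\Big\|_n\le C\sqrt n\,\Big(\int|\tau|\,|\hat f|^2\Big)^{1/2}. \tag{A1}$$

Apply this to a nonnegative majorant of $1_{[0,n]}$ of the form $f_0(x/n)$. Since $\mu\ge0$, we obtain $\|\mu([0,n])\|_n\le Cn$. By stationarity the variables

$$V_{j,n}=\int\min\Big(1,\frac{n^2}{|y-j|^2}\Big)\,d\mu(y)$$

satisfy $\|V_{j,n}\|_n\le Cn$.

From (3.1),

$$\operatorname{Re}h_{1/2,r}(y)=-\int_{1/2}^r\omega(y/\sigma)\,\frac{d\sigma}\sigma,\qquad\omega(y)=\int c'(\tau)\cos(2\pi\tau y)\,d\tau .$$

The function $\omega$ is Schwartz and is positive for $|y|<\frac18$. This gives the one-sided bound

$$\operatorname{Re}h_{1/2,r}(y)\le C\min(1,r^2/y^2). \tag{A2}$$

For $j\in\mathbb Z$, let $n$ be the least even integer exceeding $\log(3+|j|)$, and put $r=\min(R,2n)$. For $x\in[j,j+1]$, eq. (A2) gives

$$\operatorname{Re}\big(\ell_R(x)-\ell_R(0)\big)\le CV_{j,n}+\Big(|\ell_{r,R}(j)-\ell_{r,R}(0)|+\int_j^{j+1}|\ell_{r,R}'|\Big)+|\ell_r(0)| .$$

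The function $\ell_{r,R}$ either vanishes or has band in $[0,1/n]$. Also $\int_0^1|e(j\tau)-1|^2\,d\tau/\tau\le Cn$. So by (A1) the first two terms together have $L^n$ norm at most $C_1n$, uniformly in $R$. The probability that their sum exceeds $e^3C_1n+\lambda$ is at most

$$\big(e^3+\lambda/(C_1n)\big)^{-n}.$$

This is summable over $j$, and the sum tends to zero as $\lambda\to\infty$.

The last term depends on $j$ only through $n$, and its second moment is $O(\log n)$. The probability that it exceeds $n+\lambda$ is $O\big(\log n/(n+\lambda)^2\big)$. This is summable over $n$, and again the sum tends to zero as $\lambda\to\infty$.

Thus, with probability tending to one as $\lambda\to\infty$, uniformly in $R$,

$$\operatorname{Re}\big(\ell_R(x)-\ell_R(0)\big)\le p\log\langle x\rangle+2\lambda+C\qquad\text{for all }x,$$

where $p$ is a fixed integer. This is the tightness of (3.3).

For fixed $R$, the same bound on $V_{j,n}$ gives $|\ell_R(x)|\le C_R\log\langle x\rangle+O(1)$ almost surely. So the exponential series for $e^{\ell_R}$ converges in the space of tempered distributions. Its terms of degree greater than $R$ have band above $1$ and are annihilated by $k_R$. Hence $\psi_R=k_R*e^{\ell_R}$.
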